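# Finding Centers under Every Sketchable Set Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chierichetti, Kumar, Pandey and Vassilvitskii gave a PTAS for the Jaccard median. We characterize the set distances for which all the usual clustering objectives can be approximated. Consider a symmetric distance that depends only on the sizes of two sets and of their intersection, and does not grow with the intersection. Fix $\epsilon>0$. We show that (a) if the distance has constant-size $(1+\epsilon)$-sketches for sets of known sizes, then every monotone, subhomogeneous objective with a fixed number of centers has a randomized polynomial-time $(1+\epsilon)$-approximation, and (b) otherwise, assuming randomized Gap-ETH, one such problem, with a single center of prescribed size, has none. For homogeneous distances, the best exponent of the running time for that problem equals the sketch size up to a logarithmic factor. For the ordinary Jaccard center and Closest String problems it is $\Theta(\epsilon^{-2})$, under the same hypothesis.

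## 1 Introduction

The Jaccard distance between finite sets is $D(X,Y)=1-|X\cap Y|/|X\cup Y|$. It has two useful algorithmic properties. First, it can be sketched: with min-wise hashing [4], a number of bits independent of the sets tells near pairs from far pairs. Second, one can optimize over it. Chierichetti, Kumar, Pandey and Vassilvitskii [11] proved that finding a set of least total distance to given sets is NP-hard but has a PTAS.

Their proof works with the formula for $D$ and with the sum objective. They note that the difficulty of a median problem varies with the metric, and they ask what happens with several centers. Many other set coefficients and clustering objectives are in use, and approximation schemes have been found for one family of them at a time. We ask which property of a distance is responsible for such schemes. The answer is the first property above.

**Our results.** A *set distance* is a symmetric function of two sets that is determined by their sizes and the size of their intersection, and is non-increasing in the latter. The triangle inequality is not required.

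Suppose a set distance has $(1+\epsilon)$-sketches of constant size. Given $m$ subsets of an $n$-element universe, we compute in randomized polynomial time a list of candidate centers with the following property. Each of the $2^n$ possible centers can be replaced by a candidate of the same size that is at most $1+\epsilon$ times as far from *every* input. Searching the list gives a $(1+\epsilon)$-approximation for $k$-median, $k$-center and their variants with outliers, capacities or prescribed center sizes, for fixed $k$. In particular, all these problems have a PTAS under every set distance that has a locality-sensitive hash or is of negative type. The algorithm that builds the list needs only a bound on the sketch size.

The converse holds for the same $\epsilon$. Without constant-size sketches, lists of polynomial size do not always exist. Assuming randomized Gap-ETH, there is then also no polynomial-time $(1+\epsilon)$-approximation for *group center*, which asks for a center of prescribed size close to some member of each given group of sets. Thus the approximation threshold of this problem is exactly the sketching threshold of the distance.

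The correspondence is quantitative for *homogeneous* distances, those that are merely rescaled when every element is replicated. If the optimal sketch has $\sigma$ bits, the list takes time $(nm)^{O(\sigma\log\sigma)}$, and Gap-ETH forces an exponent of $\Omega(\sigma/\log\sigma)$ for group center.

For the Jaccard and Hamming distances we remove the logarithms. Lists take time $(nm)^{O(1/\epsilon^2)}$, and under Gap-ETH this exponent is optimal already for the ordinary center problem, with no groups and no size constraint. The upper bound extends to the weighted Jaccard distance and to $\ell_1$.

**Related work.** Li, Ma and Wang [20] gave a PTAS for Closest String and Closest Substring. Their exponent was improved in [1], and then to $O(\epsilon^{-2})$ by Ma and Sun [21]. With a prescribed center size, the best exponent we know of is $O(\epsilon^{-2}\log(1/\epsilon))$ [12]. The best lower bound we know of on the exponent for Closest String is $\Omega(1/\epsilon)$, under ETH [13]. Bury and Schwiegelshohn [6] gave a PTAS for the Jaccard center, later extended to metric rational set similarities [5]. For the $k$-median objective, sampling and coresets give schemes under the Jaccard and Hamming distances [7, 15]. Shenmaier [26] constructed lists like ours in Euclidean space.

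Ostrovsky and Rabani [23] used Hamming sketches to design approximation schemes, and Andoni, Indyk and Pătraşcu [1] studied the limits of that method. Ghazi, Kamath and Sudan [16] showed that jumps govern the communication complexity of permutation-invariant functions; our roughness is a relative of their measure. For norms, sketching is known to be equivalent to embedding [2].

We borrow several ideas. Confining the search to the coordinates on which a few inputs disagree is from [20]. Guessing the solution on a random sample is from [3, 20], and the word *seed* is from [11]. Our sketching lower bound adapts the majority encoding of [17]; see also [24]. The reductions of Section 5.2 follow the hardness proof for discrepancy in [10], with exponentially many tests in place of a Hadamard matrix.

## 2 Preliminaries

The inputs are subsets $S_1,\dots,S_m$ of a ground set $U$ of size $n$, with $n,m\ge2$. We write $N$ for the length of an instance.

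**Definition 2.1. (Set distance)** *A* set distance *is a function $d(X,Y)=f(|X\cap Y|,|X\setminus Y|,|Y\setminus X|)\ge0$ on pairs of finite sets such that*
$$f(a,b,c)=f(a,c,b),\qquad f(a,b,c)\le f(a-1,b+1,c+1)\ \text{ for } a\ge1 .$$
*It is* homogeneous *if there is a real $p$ with $f(\lambda a,\lambda b,\lambda c)=\lambda^pf(a,b,c)$ for all positive integers $\lambda$.*

The Jaccard, Hamming, Dice and cosine distances are homogeneous set distances. We assume that $d$ can be evaluated at unit cost.

**Definition 2.2. (Sketch size)** *The* sketch size *$\sigma_\epsilon(d)$ is the least $\sigma$, possibly infinite, such that the following holds for every finite universe, all sizes $t,s$ and every $r\ge0$. Using shared randomness, a $t$-set $X$ and an $s$-set $Y$ can be mapped separately to $\sigma$ bits each, from which a referee distinguishes $d(X,Y)\le r$ from $d(X,Y)>(1+\epsilon)r$ with probability at least $2/3$.*

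A distance is of negative type if $\sqrt d$ embeds isometrically in Hilbert space. Such distances have $\sigma_\epsilon=O(\epsilon^{-2})$ for $\epsilon\le1$, by the standard Euclidean sketch [19]. They include every $d$ for which $1-d$ is the collision probability of a hash family [9].

**Definition 2.3. (Roughness)** *An* $\epsilon$-jump *is a tuple $(a,b,c;\delta)$ of non-negative integers with $1\le\delta\le a$ and*
$$f(a-\delta,b+\delta,c+\delta)>(1+\epsilon)f(a,b,c).$$
*Put $\alpha=\min(a,b,c)$ and $\beta=\max(b,c)$. The* length *of the jump is $\ell=(\beta+\delta)/\delta$, and its* steepness *is $(\alpha+\delta)(\beta+\delta)/\delta^2$. The* roughness *$\kappa_\epsilon(d)$ is the larger of $2$ and the supremum of the steepness over all $\epsilon$-jumps.*

The steepness lies between $\ell$ and $\ell^2$. By symmetry, a given jump may be taken to have $b\ge c$.

For the Hamming and Jaccard distances a jump needs $2\delta>\epsilon(b+c)$, so $\kappa_\epsilon=O(\epsilon^{-2})$ for $\epsilon\le 1$. The overlap distance $1-|X\cap Y|/\min(|X|,|Y|)$ has the jump $(1,b,0;1)$ for every $b$, so its roughness is infinite.

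**Definition 2.4. ($\epsilon$-list)** *A family $\mathcal L$ of subsets of $U$ is an* $\epsilon$-list *if for every $M\subseteq U$ there is $M'\in\mathcal L$ with $|M'|=|M|$ and $d(M',S_i)\le(1+\epsilon)\,d(M,S_i)$ for all $i$.*

A *location problem* asks for a fixed number $k$ of centers $M_1,\dots,M_k\subseteq U$, possibly of prescribed sizes, minimizing $\Phi(A)$, where $A_{ji}=d(M_j,S_i)$. The objective $\Phi$ is computable in polynomial time, non-decreasing in each entry, and subhomogeneous: $\Phi(\lambda A)\le\lambda\Phi(A)$ for $\lambda\ge1$. Replacing each optimal center by its representative shows that the best admissible $k$-tuple from an $\epsilon$-list is a $(1+\epsilon)$-approximation. When $k$ is unbounded, the same replacement reduces the problem to its version with an explicit set of facilities.

In *group center*, the inputs are arranged in possibly overlapping groups $G$, a size $t$ is given, and we minimize $\max_G\min_{S\in G}d(M,S)$ over $t$-sets $M$. In *center*, every group is a single set.

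*Gap-ETH* [14, 22] always means the randomized version. It states that, for some constants $c,\gamma_0>0$, no bounded-error algorithm with running time $O(2^{c\nu})$ distinguishes satisfiable 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses from those in which every assignment falsifies a $\gamma_0$ fraction of the clauses.

## 3 A PTAS for sketchable set distances

We first show that a short sketch rules out steep jumps (Section 3.1). Next we give a procedure that reproduces many intersection counts of an unknown set (Section 3.2). Applied to a suitable part of the universe, it finds a center whose errors are too small to cross any jump (Section 3.3). Section 3.4 sharpens the bound for the Hamming and Jaccard distances.

### 3.1 Sketchable distances have finite roughness

**Lemma 3.1.** *Every set distance satisfies $\kappa_\epsilon=O(1+\sigma_\epsilon^2)$. If it is homogeneous, then $\kappa_\epsilon=O(1+\sigma_\epsilon)$.*

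*Proof.* In the Index problem Alice has $K$ bits, and Bob must learn a bit of his choice from a single message. This needs $\Omega(K)$ bits, even with shared randomness [18]. Fix a jump with $b\ge c$. Below, both players' sets contain a common *core*, and *padding* means elements that belong to only one of the two sets.

Let $K=\lfloor\ell\rfloor$. Take a core of size $a-\delta$ and disjoint blocks $B_{j,0},B_{j,1}$ of size $\delta$ for $j\le K$. Alice, holding $z$, takes all blocks $B_{j,z_j}$ and pads to size $a+b$. Bob, holding $j$, takes $B_{j,1}$ and pads to size $a+c$. The intersection has size $a$ if $z_j=1$, and $a-\delta$ otherwise. A sketch for radius $f(a,b,c)$ solves Index, so $\ell=O(\sigma_\epsilon)$. This proves the first claim. It also proves the second for jumps with $\alpha<2\delta$, whose steepness is at most $3\ell$.

Now let $d$ be homogeneous and $\alpha\ge2\delta$. Let $k$ be the largest odd integer not exceeding $\alpha^2/(3\delta^2)$, and put $\lambda=2^k$ and $w=\lambda\alpha$. Form $\lfloor b/\alpha\rfloor$ buckets of $w$ positions. In each bucket, every $\xi\in\{\pm1\}^k$ labels exactly $\alpha$ positions. A position $x$ has two elements, $(x,+1)$ and $(x,-1)$.

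Alice holds a vector $z\in\{\pm1\}^k$ for each bucket, and takes $(x,\operatorname{sign}\langle z,\xi\rangle)$ at each of its positions. Bob wants coordinate $j$ of one bucket, and takes $(x,\xi_j)$ at each position of that bucket only. They share $w(1+z_j\mu)/2$ of these elements, where
$$\mu=\tfrac1k\,\mathbf E\,|\xi_1+\dots+\xi_k|\ \ge\ 1/\sqrt{3k}\ \ge\ \delta/\alpha$$
by the fourth-moment inequality.

Add a core of size $\lambda a-w(1+\mu)/2\ge0$, and pad the sets to sizes $\lambda(a+b)$ and $\lambda(a+c)$. There is room, since $\lfloor b/\alpha\rfloor w\le\lambda b$ and $w\le\lambda c$. The intersection is $\lambda a$ if $z_j=1$, and $\lambda a-w\mu\le\lambda(a-\delta)$ otherwise. By homogeneity and monotonicity, a sketch for radius $f(\lambda a,\lambda b,\lambda c)$ solves Index on $k\lfloor b/\alpha\rfloor=\Omega(\alpha b/\delta^2)$ bits. This is at least a constant times the steepness. □

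Conversely, $\sigma_\epsilon=O(\kappa_\epsilon\log\kappa_\epsilon)$; see Lemma A.1.

### 3.2 Growing a set from a seed

Suppose an unknown set $Z$ fills at least a $1/R$ fraction of a known set $W$. We cut $W$ into random parts small enough for exhaustive search. The set $Z$ has about the same intersection counts on every part. We therefore guess it on the first part, and on each other part accept any subset with similar counts. Errors are measured between square roots, so that small counts are reproduced more accurately than large ones.

Let $\mathcal C$ be a family of at most $4m$ subsets of $W\subseteq U$, let $S_0\subseteq U$, and let $K\ge1$ and $R\ge2$. Put $\Lambda=\ln(40nm)$ and $q=36K\Lambda$. For $Q\subseteq P\subseteq W$, the *counts of $Q$ in $P$* are the numbers $|C\cap Q|$ and $|(C\cap P)\setminus Q|$ for $C\in\mathcal C$. For each $r\in\{1,\dots,n\}$, the procedure repeats the following $3n$ times.

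1. Assign each element of $W$ independently and uniformly to one of the parts $P_1,\dots,P_r$. Abandon the attempt if some part has more than $Rq$ elements.
2. Enumerate the *seeds* $Q_1\subseteq P_1$ with $|Q_1|\le q$.
3. For each seed and each $j\ge2$, list the *compatible* sets $Q_j\subseteq P_j$. These have $|Q_j|\le q$, and the square root of each of their counts in $P_j$ is within $2\sqrt\Lambda$ of the square root of the corresponding count of $Q_1$ in $P_1$.
4. For each seed and each pair $(z_1,z_2)\in\{0,\dots,n\}^2$, output one union $Z'=Q_1\cup\dots\cup Q_r$ of compatible sets with $|Z'\cap S_0|=z_1$ and $|Z'\setminus S_0|=z_2$, if one exists.

**Lemma 3.2.** *The procedure runs in time $(nm)^{O(K\log R)}$. Fix $Z\subseteq W$ with $|W|\le R|Z|$. With probability at least $1-8^{-n}$, some output $Z'$ has $|Z'\cap S_0|=|Z\cap S_0|$ and $|Z'\setminus S_0|=|Z\setminus S_0|$, and satisfies*
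$$\big|\sqrt{u'}-\sqrt u\big|\le\sqrt{|Z|/K}$$
*for all corresponding counts $u'$ of $Z'$ and $u$ of $Z$ in $W$.*

*Proof.* A part has at most $(eR)^q=(nm)^{O(K\log R)}$ subsets of size at most $q$. Step 4 is a dynamic program over the parts, whose state is the pair of sizes so far. This gives the running time.

If $|Z|<18K\Lambda$, then for $r=1$ the set $Z$ is itself a seed and is output. Otherwise consider $r=\lfloor|Z|/(9K\Lambda)\rfloor$, so that $|Z|/r<18K\Lambda$.

A binomial variable $X$ with mean $\mu$ satisfies
$$\Pr\big[\,|\sqrt X-\sqrt\mu|>\sqrt\Lambda\,\big]\le2e^{-\Lambda}.$$
This follows from the Chernoff bound, because $x\ln(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$. Apply it to the intersection of every part with each of the at most $10m$ sets $W$, $Z$, $C\cap Z$ and $C\setminus Z$. With probability at least $1/2$, none of these deviations occurs. So with probability at least $1-8^{-n}$ some attempt has no deviation; consider that attempt.

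We have $|Z\cap P_j|\le(\sqrt{18K}+1)^2\Lambda\le q$, and likewise $|P_j|\le Rq$. Thus $Z\cap P_1$ is a seed, and every $Z\cap P_j$ is compatible with it. Step 4 therefore outputs, for this seed, some $Z'$ with the two required sizes.

Fix a count, and let $u'_j$ be its value for $Z'\cap P_j$ in $P_j$, so that $u'=\sum_ju'_j$. Compatibility gives $|\sqrt{u'_j}-\sqrt{u/r}|\le3\sqrt\Lambda$ for all $j$. The triangle inequality in $\mathbb R^r$ now yields
$$|\sqrt{u'}-\sqrt u|\le3\sqrt{r\Lambda}\le\sqrt{|Z|/K}.\qquad\square$$

### 3.3 A list when the roughness is finite

Fix a center $M$ and put $h_i=|M\triangle S_i|$. Let the *anchor* $S_0$ be an input minimizing $h_i$, and put $Z=M\triangle S_0$ and $T_i=S_i\triangle S_0$. Then $|Z|\le h_i$ and $|T_i|\le2h_i$ for all $i$. For another center $M'$, the *loss* of input $i$ on a set $P$ is $|M\cap S_i\cap P|-|M'\cap S_i\cap P|$.

To *grow a window $W$ with threshold $\theta$*, we repeatedly add to $W$ a set $T_i$ with $|(Z\cap T_i)\setminus W|>\theta h_i$, until none remains.

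**Lemma 3.3.** *Growing adds at most $1/\theta$ sets, and the set $W^+$ of added elements satisfies $|W^+|\le(2/\theta)|Z\cap W^+|$. Let $W$ be the final window. Suppose $M'\setminus W$ has the same size as $M\setminus W$, and either contains or is contained in $S_0\setminus W$. Then input $i$ has loss at most $\theta h_i$ on $U\setminus W$.*

*Proof.* Adding $T_i$ brings at most $2h_i$ new elements, of which more than $\theta h_i\ge\theta|Z|$ lie in $Z$. This proves the first two claims.

For the last, restrict all sets to $U\setminus W$. Since $M'$ and $S_0$ are nested, $|M'\triangle S_0|=\big||M|-|S_0|\big|\le|Z|$. Hence
$$|M'\triangle S_i|\le|Z|+|T_i|=|M\triangle S_i|+2|Z\cap T_i|.$$
As $|M'|=|M|$, the loss is half the increase in Hamming distance, which is at most $\theta h_i$. □

The algorithm takes a parameter $\kappa\ge2$ and proceeds as follows.

1. Enumerate the anchor $S_0$ and all unions $W$ of at most $8\kappa$ sets $T_i$.
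2. Let $\mathcal C$ contain, for each $i$, the four pieces into which $S_0$ and $S_i$ cut $W$. Run the procedure of Section 3.2 with $K=64\kappa$ and $R=16\kappa$.
3. For each output $Z'$ and each $t'\le|U\setminus W|$, list one set $M'$ that equals $S_0\triangle Z'$ on $W$ and whose part outside $W$ is a $t'$-set nested with $S_0\setminus W$.

**Theorem 3.1.** *The algorithm runs in time $(nm)^{O(\kappa\log\kappa)}$. With probability at least $1-2^{-n}$, its output is an $\epsilon$-list for $d$, simultaneously for all set distances $d$ and all $\epsilon>0$ with $\kappa_\epsilon(d)\le\kappa$.*

*Proof.* The running time follows from Lemma 3.2. Fix $M$, and grow a window from the empty set with threshold $1/(8\kappa)$. By Lemma 3.3, this window is enumerated and $|W|\le R|Z\cap W|$. Let $Z'$ be the set that Lemma 3.2 provides for $Z\cap W$. By a union bound, such a set is found for all $2^n$ centers $M$ with probability at least $1-2^{-n}$.

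Let $M'$ be the set listed for $Z'$ and $t'=|M\setminus W|$. Then $|M'\cap W|=|M\cap W|$ and $|M'|=|M|$.

Suppose that $d(M',S_i)>(1+\epsilon)d(M,S_i)$. Let $a,b,c$ be the sizes of the three cells $M\cap S_i$, $M\setminus S_i$ and $S_i\setminus M$, and let $\delta$ be the total loss of input $i$. By monotonicity $\delta\ge1$, so $(a,b,c;\delta)$ is an $\epsilon$-jump. Its steepness is at most $\kappa$, and $h_i\le2\beta$. Therefore
$$\alpha h_i\le2\kappa\delta^2,\qquad h_i\le2\kappa\delta.\tag{3.1}$$
By Lemma 3.3, the loss outside $W$ is at most $h_i/(8\kappa)\le\delta/4$.

Inside $W$, the size of each cell is a sum of two counts of $Z\cap W$. For example,
$$|M\cap S_i\cap W|=|(W\cap S_i\cap S_0)\setminus Z|+|((W\cap S_i)\setminus S_0)\cap Z|.$$
By the triangle inequality in $\mathbb R^2$, passing from $M$ to $M'$ changes the square root of this size by at most $\eta=\sqrt{2h_i/K}=\sqrt{h_i/(32\kappa)}$. The same holds for the other two cells.

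Since $|M'\cap W|=|M\cap W|$, all three cells change inside $W$ by the same absolute amount. One of them has size at most $\alpha$. By (3.1), the loss on $W$ is thus at most
$$2\eta\sqrt\alpha+\eta^2\le\delta/2+\delta/16 .$$
Adding the two losses gives $\delta\le13\delta/16$, a contradiction. □

**Corollary 3.1.** *If $\sigma_\epsilon(d)$ is finite, every location problem under $d$ has a randomized polynomial-time $(1+\epsilon)$-approximation. This holds for every $\epsilon>0$ when $d$ is a set distance of negative type.*

### 3.4 A shorter list for the Hamming and Jaccard distances

The factor $\log\kappa$ above is the cost of searching a window in which $Z$ is sparse. For the Hamming distance, the sparse regions can be treated with lower accuracy.

**Theorem 3.2.** *For $0<\epsilon\le1$, an $\epsilon$-list for the Hamming distance can be computed in time $(nm)^{O(1/\epsilon^2)}$, with probability at least $1-2^{-n}$. It is also an $\epsilon$-list for the Jaccard distance.*

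*Proof.* Fix $M$. Grow the window in phases $j=1,\dots,J$, where $J=\lceil\log_2(4/\epsilon)\rceil$, using threshold $2^{-j}$ in phase $j$. Let $W_j$ be the set of elements added in phase $j$, and let $Z_j=Z\cap W_j$. Then
$$|W_j|\le2^{j+1}|Z_j|,\qquad|Z_j\cap T_i|\le2^{1-j}h_i\quad\text{for all }i .$$
The first inequality is from Lemma 3.3. The second holds because phase $j-1$ has ended, or, for $j=1$, because $|Z|\le h_i$. In total $O(1/\epsilon)$ sets are added, so the anchor and $W_1,\dots,W_J$ can be enumerated in time $(nm)^{O(1/\epsilon)}$.

Run the procedure of Section 3.2 on each non-empty $W_j$, with the family $\{T_i\cap W_j\}_i$ and with
$$R_j=2^{j+1},\qquad K_j=400\,j^42^{-j}\epsilon^{-2}\ge1 .$$
Combine the outputs in all ways, and complete each combination outside the window as in Section 3.3. Since $\sum_jK_j\log R_j=O(\epsilon^{-2})$, the running time is as stated. The probability that Lemma 3.2 fails for some $M$ and $j$ is at most $2^n\cdot n\cdot8^{-n}\le2^{-n}$.

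Let $Z'_j$ be the set provided for $Z_j$. The Hamming distance from $M$ to $S_i$ within $W_j$ is $|Z_j|+|T_i\cap W_j|-2|Z_j\cap T_i|$. Both $|Z_j|$ and $|M\cap W_j|$ are preserved, so the loss on $W_j$ is
$$|Z_j\cap T_i|-|Z_j'\cap T_i|\le2\sqrt{|Z_j\cap T_i|\cdot|Z_j|/K_j}\le\frac{\sqrt2}{10}\cdot\frac{\epsilon h_i}{j^2}.$$
These bounds sum to at most $\epsilon h_i/4$. The loss outside the window is at most $2^{-J}h_i\le\epsilon h_i/4$. Hence $|M'\triangle S_i|\le(1+\epsilon)h_i$.

The claim for the Jaccard distance follows from $|M'|=|M|$ and the identity $D(M,S_i)=2h_i/(|M|+|S_i|+h_i)$. □

## 4 A PTAS for the weighted Jaccard distance

Write $\|\cdot\|$ for the $\ell_1$ norm. For non-negative vectors, the weighted Jaccard distance is
$$D(X,Y)=1-\frac{\sum_e\min(X_e,Y_e)}{\sum_e\max(X_e,Y_e)}=\frac{2\|X-Y\|}{\|X\|+\|Y\|+\|X-Y\|},$$
with $D(0,0)=0$. As in [11], we pass to sets by a unary encoding. We encode only a box around the nearest input, which keeps the error relative.

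**Theorem 4.1.** *Let $V_1,\dots,V_m\in\mathbb Q_{\ge0}^n$ and $0<\epsilon\le1$. In time $(nm/\epsilon)^{O(1/\epsilon^2)}N^{O(1)}$ one can compute, with probability at least $2/3$, a list of non-negative vectors with the following property. For every $M\in\mathbb R^n_{\ge0}$, some listed $M'$ is at most $1+6\epsilon$ times as far as $M$ from every $V_i$, both in $\ell_1$ and in $D$.*

*Proof.* We may assume that the inputs are not all equal. Let $G$ be their largest coordinate and $g$ the least positive $\ell_1$ distance between two of them. Truncating the coordinates of $M$ at $G$ increases no distance, so assume they are at most $G$. Put $h_i=\|M-V_i\|$, and let $V_0$ be a nearest input, at distance $h\le nG$.

By the formula for $D$, it suffices that for every $i$ either $M'=V_i$ or
$$\|M'-V_i\|\le(1+6\epsilon)h_i\quad\text{and}\quad\|M'\|\ge\|M\|-\epsilon h_i.\tag{4.1}$$
We list all inputs. If $h\le\epsilon g/2$, then $M'=V_0$ works, since $h_i\ge g/2$ whenever $V_i\ne V_0$.

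Otherwise, enumerate $V_0$ and a power of two $H$ with $h\le H<2h$. There are $O(\log(2nG/(\epsilon g)))$ choices of $H$. Consider the box of non-negative vectors within $H$ of $V_0$ in every coordinate; it contains $M$. Let $\bar V_i$ be the coordinatewise projection of $V_i$ onto the box. Every $X$ in the box satisfies $\|X-V_i\|=\|X-\bar V_i\|+\|\bar V_i-V_i\|$.

Lay a grid of step $\tau=\epsilon H/(2n)$ from the lowest corner of the box, and round $M$ and the $\bar V_i$ down to it. Each vector moves by at most $\epsilon h$. Encode each coordinate in unary, using a block of at most $4n/\epsilon$ elements. The $\ell_1$ distance between grid points is then $\tau$ times the Hamming distance between their codes.

Apply Theorem 3.2 to the encoded inputs, repeating it so that all enumerated cases succeed together with probability at least $2/3$. Decode each listed set by counting its elements in each block. This does not increase its distance to any unary code.

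The representative of $M$ decodes to a vector $M'$ with the same norm as the rounding of $M$, and
$$\|M'-\bar V_i\|\le(1+\epsilon)\big(\|M-\bar V_i\|+2\epsilon h\big)+\epsilon h .$$
Adding $\|\bar V_i-V_i\|$ and using $h\le h_i$ gives (4.1). □

So every location problem without size constraints has a randomized PTAS under the weighted Jaccard distance. The case of one center and the sum objective is the PTAS of [11].

## 5 Hardness of center problems

We give two reductions from a jump. The first works for every set distance and gives an exponent proportional to the length of the jump. The second applies to homogeneous distances when $\alpha/\delta$ is large, and gives an exponent proportional to the steepness.

Throughout, the jump $(a,b,c;\delta)$ is fixed and has $b\ge c$. Multiplicative constants in running times may depend on the jump; the constants $c_0,\dots,c_4$ and $C_0$ do not.

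### 5.1 The case of a long jump

Put $K=\lfloor\ell\rfloor$ and $t=a+b\ge K$. For an index set $V$, take a core $A$ of size $a-\delta$, disjoint blocks $B_v$ of size $c+\delta$ for $v\in V$, and $t$ spare elements. The inputs are $S_v=A\cup B_v$. This gadget has two properties.

(i) Let $I\subseteq V$ with $|I|\le K$. Take $A$, add $\delta$ elements from each $B_v$ with $v\in I$, and fill up to size $t$ with spare elements. This is possible since $K\delta\le b+\delta$. The resulting set $M_I$ is at distance $f(a,b,c)$ from each $S_v$ with $v\in I$.

(ii) A $t$-set that misses $B_v$ meets $S_v$ in at most $a-\delta$ elements. Its distance from $S_v$ therefore exceeds $(1+\epsilon)f(a,b,c)$.

**Lemma 5.1.** *If $d$ has an $\epsilon$-jump of length $\ell$, there are instances with $n=O(m)$ in which every $\epsilon$-list has size $\Omega(m^{\lfloor\ell\rfloor})$.*

*Proof.* Let $|V|=m$. By (i) and (ii), a representative of $M_I$ meets every block indexed by $I$. A $t$-set meets at most $t$ blocks, so it represents at most $\binom tK$ of the $\binom mK$ sets $M_I$ with $|I|=K$. □

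We use the following theorem of Chalermsook et al. [8]. Under Gap-ETH there are constants $c_0,K_0>0$ such that, for all fixed integers $t\ge K\ge K_0$, no algorithm with running time $O(|V|^{c_0K})$ distinguishes graphs on $V$ that have a dominating set of size at most $K$ from graphs that have none of size at most $t$.

**Theorem 5.1.** *Assume Gap-ETH. There is $c_1>0$ such that, if a set distance has an $\epsilon$-jump of length $\ell\ge1/c_1$, then group center has no randomized $(1+\epsilon)$-approximation with running time $O(N^{c_1\ell})$.*

*Proof.* Given a graph on $V$, build the gadget. For each vertex, form a group from the sets $S_v$ with $v$ in its closed neighborhood. The instance has length $O(|V|^3)$.

If there is a dominating set of size at most $K$, the optimum is at most $f(a,b,c)$ by (i). By (ii), the blocks met by a $(1+\epsilon)$-approximate center then form a dominating set of size at most $t$. Testing whether they do distinguishes the two cases, which contradicts the cited theorem if $c_1$ is small enough. □

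### 5.2 The case of an interior jump

An instance of Splitting consists of a set $V$ of $4B$ elements and $q_0$ partitions of $V$ into *blocks* of size four. A set $Y\subseteq V$ *splits* a block if it contains exactly two of its elements. In a yes-instance, some $Y$ splits all blocks. In a no-instance, for every $Y$, one of the partitions has at least $\gamma B$ blocks that $Y$ does not split. The next lemma is proved in Appendix B.

**Lemma 5.2.** *Under Gap-ETH there are constants $q_0,\gamma,c_2>0$ such that Splitting has no bounded-error algorithm with running time $O(2^{c_2B})$. This remains true when $B$ is restricted to multiples of any fixed integer.*

We also need a lower bound on a tail probability.

**Lemma 5.3.** *Let $v_1,\dots,v_k\in\{-4,\dots,4\}$, at least $k_0$ of them non-zero, and let $\xi_j$ be independent uniform signs. For every integer $y$ with $1\le y\le k_0/4$,*
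$$\Pr\Big[\sum_j\xi_jv_j\ge y\Big]\ge\frac{e^{-16y^2/k_0}}{2(k+1)} .$$

*Proof.* Some $k'\ge k_0/4$ of the terms share a non-zero absolute value. The other terms have a non-negative sum with probability at least $1/2$. It then suffices that exactly $j=\lceil(k'+y)/2\rceil$ of the $k'$ terms are positive. By the entropy estimate for binomial coefficients, this has probability at least $e^{-(2j-k')^2/k'}/(k'+1)$. Finally, $2j-k'\le2y$. □

Put $C_0=144/\gamma$, and call a jump *interior* if $\alpha\ge C_0\delta$.

**Theorem 5.2.** *Assume Gap-ETH. There is $c_3>0$ such that, if a homogeneous set distance has an interior $\epsilon$-jump of steepness $\kappa\ge1/c_3$, then center with a prescribed size has no randomized $(1+\epsilon)$-approximation with running time $O(N^{c_3\kappa})$.*

*Proof.* Take an instance of Splitting in which $B$ is a large multiple of $b+\alpha$. Put
$$\lambda=\frac{2B}{b+\alpha},\qquad u=\frac{\lambda\alpha}2\le\frac B2,\qquad\Delta=\lambda\delta,\qquad t=\lambda(a+b).$$
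A *test* is the union of $u$ distinct random blocks from a random one of the partitions.

We first show that, in a no-instance, every $Y\subseteq V$ of size $2B$ satisfies
$$\Pr_I\big[\,|Y\cap I|\le2u-\Delta\,\big]\ge p,\qquad\text{where }p=2^{-O(B/\kappa)}/O(B),\tag{5.1}$$
for a random test $I$. With probability at least $1/q_0$, the chosen partition has at least $\gamma B$ unsplit blocks; condition on such a partition. Give each block the weight "number of elements of $Y$ in it, minus two". The weights lie in $\{-2,\dots,2\}$ and sum to zero. So at least $\gamma B/3$ are positive and at least $\gamma B/3$ are negative.

Generate $I$ by drawing $u$ disjoint random pairs of blocks and keeping a random member of each pair. If the pairs have weights $w_j,w'_j$, then
$$|Y\cap I|-2u=\tfrac12\sum_j(w_j+w_j')-\tfrac12\sum_j\xi_j(w_j-w'_j)$$
for independent uniform signs $\xi_j$.

Each pair has unequal weights with probability at least $\gamma/3$. Hence, with probability at least $\gamma/6$, at least $\gamma u/6$ pairs do. The sum $\sum_j(w_j+w_j')$ has mean zero and variance at most $8u$. It exceeds $\Delta$ with probability at most $8u/\Delta^2$, which tends to zero as $B$ grows. So with probability at least $\gamma/12$ there are at least $\gamma u/6$ unequal pairs and this sum is at most $\Delta$.

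Given such pairs, apply Lemma 5.3 with $k_0=\gamma u/6$ and $y=3\Delta$. We have $y\le k_0/4$ because the jump is interior. The event in (5.1) then has conditional probability at least $e^{-O(\Delta^2/u)}/O(B)$. Since
$$\frac{\Delta^2}u=\frac{4B\delta^2}{\alpha(b+\alpha)}\le\frac{8B}\kappa,$$
this proves (5.1).

Now draw $\lceil5B/p\rceil$ independent tests. In a no-instance, except with probability $2^{4B}e^{-5B}$, every $Y$ of size $2B$ has a drawn test with $|Y\cap I|\le2u-\Delta$. Take a core $A$ of size $\lambda(a-\alpha)=t-2B$. For each drawn test $I$, create $t+1$ inputs, each consisting of $A\cup I$ and its own $\lambda(c-\alpha)$ fresh elements. All inputs have size $\lambda(a+c)$. The center must have size $t$.

If $Y$ splits all blocks, then $A\cup Y$ has size $t$ and meets every input in $\lambda a$ elements. Since $(\lambda a,\lambda b,\lambda c;\Delta)$ is an $\epsilon$-jump, a $(1+\epsilon)$-approximate center meets every input in more than $\lambda a-\Delta$ elements.

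In a no-instance, consider any $t$-set $M$, and suppose it misses $j$ elements of $A$. Then $|M\cap V|\le2B+j$, so some $Y\subseteq V$ of size $2B$ contains all but at most $j$ elements of $M\cap V$. For a drawn test $I$ with $|Y\cap I|\le2u-\Delta$,
$$|M\cap(A\cup I)|\le|A|+|Y\cap I|\le\lambda a-\Delta .$$
One of the $t+1$ inputs for $I$ has no fresh element in $M$, so $M$ meets it in at most $\lambda a-\Delta$ elements.

Thus an approximate center decides Splitting. The instance has length $2^{O(B/\kappa)}B^{O(1)}$, with an absolute constant in the first exponent. For small enough $c_3$, the total running time is $O(2^{c_2B})$, contradicting Lemma 5.2. □

For the Hamming and Jaccard distances the size constraint is unnecessary.

**Theorem 5.3.** *Assume Gap-ETH. There is $c_4>0$ such that, for every sufficiently small fixed $\epsilon>0$, no randomized algorithm with running time $O(N^{c_4/\epsilon^2})$ finds a set $M$ minimizing $\max_id(M,S_i)$ within a factor $1+\epsilon$, where $d$ is the Hamming distance or the Jaccard distance.*

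*Proof.* Now let a test $I$ contain each block of a random partition independently with probability $1/2$. For any $Y\subseteq V$, with block weights $w_j$ as above, $|Y\triangle I|=2B+\sum_j\xi_jw_j$.

In a no-instance, apply Lemma 5.3 with $k_0=\gamma B$ and $y=\lceil6\epsilon B\rceil$. It gives $|Y\triangle I|\ge2B(1+3\epsilon)$ with probability at least $p=2^{-O(\epsilon^2B)}/O(B)$. Draw $\lceil5B/p\rceil$ tests, so that with high probability every $Y$ has such a test. The inputs are the sets $A\cup I$, where $A$ is a core of size $\lceil4B/\epsilon\rceil$. The ground set has at most $(1+\epsilon)|A|$ elements.

In a yes-instance, some center has Hamming radius $2B$ and Jaccard radius at most $2B/|A|$. In a no-instance, every center has Hamming radius at least $2B(1+3\epsilon)$, and so Jaccard radius at least
$$\frac{2B(1+3\epsilon)}{(1+\epsilon)|A|}>(1+\epsilon)\frac{2B}{|A|}.$$
The instance has length $2^{O(\epsilon^2B)}B^{O(1)}$, and Lemma 5.2 completes the proof. □

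### 5.3 The characterization

**Theorem 5.4.** *Let $d$ be a set distance and fix $\epsilon>0$. The following are equivalent.*

*(a) The sketch size $\sigma=\sigma_\epsilon(d)$ is finite.*

*(b) The roughness $\kappa_\epsilon(d)$ is finite.*

*(c) All instances have $\epsilon$-lists of polynomial size.*

*(d) Such lists can be computed in randomized polynomial time.*

*They imply the next statement, and under Gap-ETH they are equivalent to it, even if it is asserted only for group center.*

*(e) Every location problem under $d$ has a randomized polynomial-time $(1+\epsilon)$-approximation.*

*Suppose also that $d$ is homogeneous and that $\sigma$ is finite and larger than an absolute constant. Then group center can be $(1+\epsilon)$-approximated in randomized time $N^{O(\sigma\log\sigma)}$, and under Gap-ETH the exponent must be $\Omega(\sigma/\log\sigma)$.*

*Proof.* Lemmas 3.1 and A.1 show that (a) and (b) are equivalent. Theorem 3.1 shows that (b) implies (d), which implies (c) and (e). If (b) fails, there are jumps of unbounded length, because steepness is at most $\ell^2$. Then (c) fails by Lemma 5.1, and (e) fails for group center by Theorem 5.1.

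For homogeneous $d$, the upper bound follows from Lemma 3.1 and Theorem 3.1. For the lower bound, Lemma A.1 provides a jump of steepness $\kappa=\Omega(\sigma/\log\sigma)$. If it is interior, apply Theorem 5.2. Otherwise its length is at least $\kappa/(C_0+1)$, and Theorem 5.1 applies. □

## 6 Conclusions

For set distances, constant-size sketches give approximation algorithms for all location problems, and under Gap-ETH they are necessary for this. The overlap distance shows two limits of the converse. It has no constant-size sketches, yet its median is easy, because for a fixed center size the objective is linear. Also, $U$ is at overlap distance zero from every non-empty input. So the converse cannot be stated for the median alone, and the size constraint cannot be dropped in general.

We leave open whether the logarithmic gaps in Theorem 5.4 can be closed, and whether the equivalence extends to strings over larger alphabets. Our results do not address the similarity version of the median raised in [11], since they bound the relative error of distances only.

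## References

[1] A. Andoni, P. Indyk, and M. Pătraşcu. On the optimality of the dimensionality reduction method. In *Proc. FOCS*, 2006.

[2] A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. In *Proc. STOC*, 2015.

[3] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*, 1999.

[4] A. Z. Broder, M. Charikar, A. M. Frieze, and M. Mitzenmacher. Min-wise independent permutations. *JCSS*, 2000.

[5] M. Bury, M. Gentili, C. Schwiegelshohn, and M. Sorella. Polynomial time approximation schemes for all 1-center problems on metric rational set similarities. *Algorithmica*, 2021.

[6] M. Bury and C. Schwiegelshohn. On finding the Jaccard center. In *Proc. ICALP*, 2017.

[7] A. Carmel and R. Krauthgamer. Stable coresets: Unleashing the power of uniform sampling. arXiv:2509.22189, 2025.

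[8] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In *Proc. FOCS*, 2017.

[9] M. Charikar. Similarity estimation techniques from rounding algorithms. In *Proc. STOC*, 2002.

[10] M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. In *Proc. SODA*, 2011.

[11] F. Chierichetti, R. Kumar, S. Pandey, and S. Vassilvitskii. Finding the Jaccard median. In *Proc. SODA*, 2010.

[12] M. Cygan, Ł. Kowalik, A. Socała, and K. Sornat. Approximation and parameterized complexity of minimax approval voting. *JAIR*, 2018.

[13] M. Cygan, D. Lokshtanov, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. Lower bounds for approximation schemes for Closest String. In *Proc. SWAT*, 2016.

[14] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

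[15] T. El Ghazi, J. Ellert, C.-C. Huang, and T. Starikovskaya. Streaming algorithms for computing coresets and $k$-median clustering in the Hamming space. arXiv:2608.24347, 2026.

[16] B. Ghazi, P. Kamath, and M. Sudan. Communication complexity of permutation-invariant functions. In *Proc. SODA*, 2016.

[17] T. S. Jayram, R. Kumar, and D. Sivakumar. The one-way communication complexity of Hamming distance. *Theory of Computing*, 2008.

[18] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.

[19] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*, 2000.

[20] M. Li, B. Ma, and L. Wang. On the closest string and substring problems. *JACM*, 2002.

[21] B. Ma and X. Sun. More efficient algorithms for closest string and substring problems. *SIAM J. Comput.*, 2009.

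[22] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proc. ICALP*, 2017.

[23] R. Ostrovsky and Y. Rabani. Polynomial-time approximation schemes for geometric min-sum median clustering. *JACM*, 2002.

[24] R. Pagh, M. Stöckel, and D. P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? In *Proc. PODS*, 2014.

[25] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.

[26] V. Shenmaier. A structural theorem for center-based clustering in high-dimensional Euclidean space. In *Proc. LOD*, 2019.

## Appendix

### A Sketches from finite roughness

**Lemma A.1.** *Every set distance satisfies $\sigma_\epsilon=O(\kappa\log\kappa)$, where $\kappa=\kappa_\epsilon(d)$.*

*Proof.* Fix a radius $r$ and sizes $|X|=t\ge s=|Y|$. We may assume that both near and far pairs exist. Let $a$ be the least intersection size that gives distance at most $r$, and let $a-\delta$ be the largest that gives distance more than $(1+\epsilon)r$. With $b=t-a$ and $c=s-a$, the tuple $(a,b,c;\delta)$ is an $\epsilon$-jump, and $\alpha=\min(a,c)$.

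Using shared randomness, sample each element with probability $p=\min(1,100(\alpha+\delta)/\delta^2)$. Note that $pb\le100\kappa$. If $\alpha=a$, compare the number of sampled elements of $X\cap Y$ with $p(a-\delta/2)$. Otherwise, compare the number of sampled elements of $Y\setminus X$ with $p(c+\delta/2)$. By Chebyshev's inequality, the comparison errs with probability at most $0.04$ at intersection sizes $a$ and $a-\delta$. By stochastic monotonicity, the same bound holds for all near and far pairs.

It remains to convey the count. Let $k=\lceil10^5\kappa\rceil$, and let $F$ be the sampled part of $X\triangle Y$. For near pairs, $|X\triangle Y|\le2b$. If $\alpha=a$, all pairs have $|X\cup Y|\le4b$. By Markov's inequality, the sample of either set has at most $k$ elements with probability at least $0.99$. So the referee may answer "far" when $|F|>k$. Bob sends the size of his sample, capped at $k+1$. It now suffices to detect whether $|F|\le k$ and, if so, to find $|F\cap Y|$.

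Hash the elements independently into $H=1000k^2$ buckets. Each player forms the vector in $\mathbb F_3^H$ that counts their sampled elements by bucket. Let $v$ be Bob's vector minus Alice's.

If $|F|\le k$, then with probability at least $0.99$ no two elements of $F$ collide. In that case $v$ has at most $k$ non-zero entries, and exactly $|F\cap Y|$ of them equal $1$.

If $|F|>k$, expose the buckets of all but $k+1$ elements of $F$. If the partial vector has more than $2k+1$ non-zero entries, then $v$ has more than $k$. Otherwise, with probability at least $0.99$, the remaining elements land on distinct zero entries, with the same result.

Both players send the image of their vector under a shared random linear map to $\mathbb F_3^{O(k\log k)}$. At most $(3H)^k$ vectors have at most $k$ non-zero entries. With probability at least $0.99$, none of them other than $v$ has the same image as $v$. The referee thus recovers $v$ or learns that it has more than $k$ non-zero entries. The total error probability is below $1/3$. □

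### B Hardness of Splitting

*Proof of Lemma 5.2.* Let $E(x,y,z,w)$ be the constraint that exactly two of its arguments are true. With fresh auxiliary variables, it expresses the following relations.

- The relation $x\ne y$ is expressed by $E(x,y,p,q)$, $E(x,y,r,s)$ and $E(p,q,r,s)$. This gives negation, and two such gadgets give equality.
- The not-all-equal relation $\mathrm{NAE}(x,y,z)$ is expressed by $E(x,y,z,w)$.
- A clause $x\vee y\vee z$ is expressed by $\mathrm{NAE}(x,y,w)$ and $\mathrm{NAE}(\neg w,z,o)$, where $o$ is one global variable. We may take $o$ to be false, since $E$ is invariant under complementing all variables.

Apply these gadgets to a formula from Gap-ETH. Then use the expander replacement of [25]: each occurrence of a variable gets its own copy, and the copies are joined by equality gadgets along a constant-degree expander. Every step has linear size, preserves satisfiability, and loses only a constant factor in the gap. In the result, each constraint has four distinct variables and each variable occurs $O(1)$ times. Add an unused variable if necessary to make the number of variables even.

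Color the constraints greedily with $q_0=O(1)$ colors, so that constraints of one color are disjoint. Let $V$ contain each variable $x$ and a mirror copy $\bar x$. For each color, form a partition of $V$ from the constraints of that color, their mirror images, and blocks $\{x,\bar x,y,\bar y\}$ obtained by pairing up the uncovered variables.

A satisfying assignment, with opposite values on the mirror copies, splits every block. Conversely, in the unsatisfiable case the restriction of any $Y\subseteq V$ to the original variables violates $\Omega(B)$ constraints. So $\Omega(B)$ blocks of some one partition are not split.

Finally, adding a constant number of new blocks to all partitions makes $B$ a multiple of any given integer. For large $B$ this at most halves $\gamma$. □
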